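# On the Estimation of the Finest Axiom Cluster Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The axioms of Arias-Castro and Coda keep apart two high-density regions that touch without sharing a piece of boundary. We ask whether the resulting cluster tree can be estimated from a sample. It cannot, even for densities built on three convex regions with infinitely smooth boundaries. It can when the regions are defined by analytic inequalities, and among Denjoy–Carleman classes, quasi-analyticity is the exact dividing line. In the quasi-analytic case, we give an estimator that recovers the tree and show that, at every individual density, the width of the bridges it is guaranteed to preserve is nearly optimal.

## 1 Introduction

A definition of clustering at the population level tells the statistician what a clustering method is supposed to estimate. For hierarchical clustering, the usual target is the tree of Hartigan [12], made of the connected components of the upper level sets of the density.

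Arias-Castro and Coda [1] derive a tree from three axioms instead. For a piecewise constant density, they ask that a cluster have connected interior, that it not split a region of constant density, and that it be surrounded by regions of lower density. The finest tree obeying these axioms is Hartigan's when any two regions that touch are neighbors, meaning that the union of their closures has connected interior [1, Th 3.5]. In general it is a different object. Two tangent balls of high density, for example, form two clusters rather than one. This is a deliberate choice [1, Rem 3.6], but the consistency results reviewed in [1, Sec 5.2] all concern Hartigan's tree.

We ask whether the axiom tree itself can be estimated. Doing so requires telling a contact of width zero from a bridge of small positive width.

Smoothness and convexity are not enough. No estimator is consistent for all densities with three smooth convex regions, even when two of the regions are known (Theorem 3.1). Analyticity, on the other hand, is enough. More precisely, when the regions are defined by inequalities in a Denjoy–Carleman class, a consistent estimator exists if and only if the class is quasi-analytic (Theorem 4.9). One estimator serves all such classes, and it recovers the shape of the tree exactly (Proposition 4.11).

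We then ask how thin a bridge such an estimator can promise to preserve. We attach to each density $f$ a volume $v_f(r)$, which measures how much low density a ball of radius $r$ must overlap when it passes from one cluster to another. Our estimator preserves bridges of radius $r_n$ and is consistent at $f$ if $n v_f(r_n)/\log n\to\infty$. No estimator can do both unless $n v_f(br_n)\to\infty$, where $b$ is a constant depending on $f$ (Theorem 5.2). The logarithm cannot be removed in general (Proposition 5.4).

### 1.1 Related Work

Chaudhuri et al. [3] recover clusters that are separated by a valley of positive width, and Eldridge et al. [10] introduce consistency in terms of merge heights. The closest works are those that allow discontinuous densities. Steinwart [17] uses closed level sets, whose components at any one level are a positive distance apart, and controls their erosions through a thickness assumption. Wang et al. [18] obtain minimax rates for densities with a jump, where the distance between clusters is positive but may shrink with the sample size. None of these results separates two clusters of the same level that are at distance zero, which is what the first axiom requires. We are not aware of earlier positive or negative results for that problem.

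Topological obstructions to consistent estimation go back to Le Cam and Schwartz [15]; see also [5, 2]. The Baire category step in Section 3 is classical, and has been applied to the number of modes [11] and to the positivity of the reach [4]. Our contribution there is the family of densities. Our estimator is a one-sided confidence bound in the spirit of Donoho [6], obtained by scanning over many sets as in multiscale inference [8]. The geometric input is a theorem of Rolin, Speissegger and Wilkie [16].

### 1.2 Content

Section 2 contains the definitions. Section 3 proves the impossibility result. In Section 4 we construct the estimator and prove that it is consistent, and in Section 5 we study its optimality. Section 6 is a discussion. Two technical lemmas are proved in the appendix.

## 2 Preliminaries

We work in $\mathbb R^d$ with $d\ge2$. We write $B(x,r)$ for the open ball and $|A|$ for the volume of $A$. The erosions of a set $A$ and of a nonnegative function $g$ are
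$$A^{[r]}=\{x: B(x,r)\subseteq A\},\qquad g^{[r]}(x)=\operatorname*{ess\,inf}_{B(x,r)} g .$$
The merge height of the Hartigan tree of $g$ is
$$m_g(x,y)=\sup_{\Gamma}\ \inf_{z\in\Gamma} g(z),$$
where $\Gamma$ ranges over the connected sets containing $x$ and $y$.

**Definition 2.1 (Piecewise constant densities).** Let $\mathcal F$ be the class of densities $f=\sum_{i=1}^I\lambda_i\mathbb I_{A_i}$ whose support has connected interior. Here $\lambda_i>0$, and the regions $A_i$ are disjoint, nonempty, bounded, connected open sets with boundaries of volume zero. Two regions are neighbors, written $A_i\sim A_j$, if $\operatorname{int}(\overline{A_i}\cup\overline{A_j})$ is connected. We write $f\in\mathcal F_{\rm int}$ if any two regions whose closures meet are neighbors.

In [1] a region may contain some of its boundary points, which changes neither the distribution nor the neighbor relation. We set $A_0=\mathbb R^d\setminus\bigcup_{i\ge1}\overline{A_i}$ and $\lambda_0=0$, so that $\overline{A_0},\dots,\overline{A_I}$ cover $\mathbb R^d$.

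**Definition 2.2 (Finest axiom cluster tree [1]).** The tree $\mathcal C_f^*$ consists of the unions of regions that are connected in the neighbor graph and whose lowest density exceeds the density of every neighbor outside the union.

Equivalently, the clusters are the components of the graphs induced on $\{i:\lambda_i\ge\lambda\}$, for $\lambda>0$. The merge height $m_f^*(x,y)$ of $x\in A_i$ and $y\in A_j$ is therefore the largest $\lambda$ such that $i$ and $j$ are joined by a chain of neighbors, all of density at least $\lambda$. It is zero if there is no chain.

**Definition 2.3 (Consistency).** An estimator assigns to each $n$ and each pair $x,y$ a statistic $\hat m_n(x,y)$ of an iid sample $X_1,\dots,X_n$. It is consistent at $f\in\mathcal F$ if, when the sample is drawn from $f$, $\hat m_n(x,y)\to m_f^*(x,y)$ in probability for all $x,y\in\bigcup_{i\ge1}A_i$.

This is a weak requirement, which makes the negative results stronger. Our positive results give more.

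**Definition 2.4 (Denjoy–Carleman class).** Let $M=(M_k)_{k\ge0}$ be a nondecreasing log-convex sequence with $M_0=1$. A smooth function $\varphi$ on a Euclidean space belongs to $C^M$ if, on each compact set, there is a constant $C$ such that every partial derivative of order $k$ is bounded by $C^{k+1}k!\,M_k$, for all $k$. We say that $M$ is quasi-analytic if
$$\sum_{k\ge0}\frac{M_k}{(k+1)M_{k+1}}=\infty .$$

The choice $M_k=1$ gives the analytic functions. For $s\ge0$, the sequence $M_k=\prod_{j=1}^k(\log(j+e))^s$ is quasi-analytic exactly when $s\le1$.

We use the Denjoy–Carleman theorem [13, Sec 1.3] in the following form. If $M$ is quasi-analytic, a nonzero function in $C^M$ cannot vanish on a nonempty open set. If it is not, $C^M$ contains a nonzero, nonnegative, compactly supported function on $\mathbb R$.

**Definition 2.5 (Regions of class $C^M$).** Let $\mathcal F_M$ be the class of $f\in\mathcal F$ whose regions are obtained by unions, intersections and complements from finitely many sets $\{\varphi_j>0\}$ with $\varphi_j\in C^M(\mathbb R^d)$.

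Corners, cusps and tangencies are all allowed, and there is no bound on the number of regions or inequalities.

## 3 Smooth Regions

**Theorem 3.1.** *Suppose $M$ is not quasi-analytic. There are two points $x,y$ and a family $\mathcal G\subseteq\mathcal F_M$, each member of which has three convex regions with $C^\infty$ boundaries, with the following property. For any estimator that is consistent on $\mathcal G\cap\mathcal F_{\rm int}$, there are $f\in\mathcal G$ and a subsequence along which, under $f$,*
$$\hat m_n(x,y)\to 2\,m_f^*(x,y)>0\quad\text{in probability.}$$
*In particular, no estimator is consistent on $\mathcal G$.*

*Proof.* Take a nonzero, nonnegative, compactly supported function in $C^M(\mathbb R)$, translate it so that its support starts at $0$, and integrate it twice from $-\infty$. This gives a convex $\phi\in C^M$ that vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$.

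Let $\mathcal A$ be the set of binary sequences $a=(a_k)_{k\ge1}$ with $a_1=1$, with the product topology. Define
$$\Psi_a(t)=\sum_{k\ge1}a_k2^{-k}\big[\phi(t-2^{-k})+\phi(-t-2^{-k})\big],\qquad \psi_a=\Psi_a/\Psi_a(1).$$
Termwise differentiation shows that $\psi_a\in C^M$. The function $\psi_a$ is even and convex, with $\psi_a(1)=1$. Its zero set is $[-\rho_a,\rho_a]$, where $\rho_a=\inf\{2^{-k}:a_k=1\}$. Thus $\rho_a>0$ if and only if $a$ has finitely many ones.

Let $\psi$ correspond to $a=(1,0,0,\dots)$, let $\chi(u)=\sum_{j\ge3}\psi(u_j)$, and put
$$\begin{aligned}
A_1&=\{u:\psi_a(u_1)+\psi(u_2-1)+\chi(u)<1\},\\
A_2&=\{u:\psi(u_1)+\psi(u_2+1)+\chi(u)<1\},\\
A_3&=\{u:\psi(u_1-2)+\psi(u_2/2)+\chi(u)<1\}.
\end{aligned}$$
These sets are bounded, open and convex. Their boundaries are smooth, because the gradient of a convex function vanishes only at a minimum. The hyperplane $u_2=0$ separates $A_1$ from $A_2$, and the hyperplane $u_1=1$ separates both from $A_3$. With $H=[-\frac12,\frac12]^{d-2}$,
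$$\begin{aligned}
\overline{A_1}\cap\overline{A_2}&=[-\rho_a,\rho_a]\times\{0\}\times H,\\
\overline{A_1}\cap\overline{A_3}&=\{1\}\times[\tfrac12,1]\times H,\\
\overline{A_2}\cap\overline{A_3}&=\{1\}\times[-1,-\tfrac12]\times H .
\end{aligned}$$
Two convex regions on opposite sides of a hyperplane are neighbors exactly when their closures meet in a set of dimension $d-1$. Hence $A_3$ is a neighbor of $A_1$ and of $A_2$, while $A_1\sim A_2$ if and only if $\rho_a>0$.

Let $f_a=c_a(3\mathbb I_{A_1}+2\mathbb I_{A_2}+\mathbb I_{A_3})$, where $c_a$ is the normalizing constant. Take $\mathcal G=\{f_a:a\in\mathcal A\}$, $x=e_2$ and $y=-e_2$. If $a$ has finitely many ones, then $f_a\in\mathcal F_{\rm int}$ and $m^*_{f_a}(x,y)=2c_a$. Otherwise $m^*_{f_a}(x,y)=c_a$.

As $a'\to a$, we have $\psi_{a'}\to\psi_a$ pointwise, so the indicator of the first region converges off its boundary. Therefore $c_a$ is continuous in $a$, and so is $f_a$ in $L^1$. Given an estimator, let
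$$R_n(a)=\mathbb E_{f_a}\min\{1,|\hat m_n(x,y)-2c_a|\}.$$
This is continuous in $a$, since $|R_n(a)-R_n(a')|\le n\|f_a-f_{a'}\|_1+2|c_a-c_{a'}|$.

By assumption, $R_n(a)\to0$ whenever $a$ has finitely many ones, and these sequences are dense in $\mathcal A$. So for every integer $l\ge1$, the open set $\bigcup_{n\ge l}\{R_n<1/l\}$ is dense. The set of sequences with at least $l$ ones is also open and dense. By Baire's theorem, some $a$ belongs to all of these sets. It has infinitely many ones and satisfies $\liminf_n R_n(a)=0$, so $f_a$ is the required density. ∎

*Remark 3.2.* Only $A_1$ varies in this family. Under the relaxed first axiom of [1, Rem 3.6], where touching regions are always neighbors, the tree is $\{A_1,\ A_1\cup A_2,\ A_1\cup A_2\cup A_3\}$ for every $a$. The obstruction comes entirely from the requirement of a connected interior.

## 4 Quasi-analytic Regions

### 4.1 Erosion

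The following facts are proved in Appendix A.

**Lemma 4.1.** *Let $M$ be quasi-analytic and $f\in\mathcal F_M$. There are $C,N,r_0>0$ such that the following hold for $0<r\le r_0$.*

*(a) For $i\ge1$, the set $A_i^{[r]}$ is nonempty and connected.*

*(b) For $i\ge1$ and all $z$ and $R>0$, we have $|(A_i\setminus A_i^{[r]})\cap B(z,R)|\le CrR^{d-1}$.*

*(c) For $i\ge0$ and $z\in\overline{A_i}$, we have $|A_i\cap B(z,r)|\ge r^N$.*

*(d) Let $T$ be the set of points lying in at least three of $\overline{A_1},\dots,\overline{A_I}$. Then $W\setminus T$ is connected for every connected open set $W$.*

Write $\Omega_r=\bigcup_{i\ge1}A_i^{[r]}$. By (b), its complement has probability $O(r)$. On this set, the axiom tree has the same merge heights as the Hartigan tree of the eroded density.

**Proposition 4.2.** *Let $M$ be quasi-analytic and $f\in\mathcal F_M$.*

*(i) If $x,y\in\bigcup_{i\ge1}A_i$, every connected set containing $x$ and $y$ meets $\overline{A_l}$ for some $l\ge0$ with $\lambda_l\le m_f^*(x,y)$.*

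*(ii) For $r$ small enough, $m_{f^{[r]}}=m_f^*$ on $\Omega_r\times\Omega_r$.*

*Proof.* (i) Let $x\in A_i$, $y\in A_j$ and $\mu=m_f^*(x,y)$. If the claim fails, $x$ and $y$ lie in one component $W$ of the open set $\mathbb R^d\setminus\bigcup_{\lambda_l\le\mu}\overline{A_l}$. In particular, $\lambda_i,\lambda_j>\mu$. Let $\mathcal I$ be the component of $i$ in the graph induced on $\{l:\lambda_l>\mu\}$, and let $\mathcal I'$ be the rest of that graph. By the definition of $\mu$, we have $j\in\mathcal I'$.

The closed sets $\bigcup_{l\in\mathcal I}\overline{A_l}$ and $\bigcup_{l\in\mathcal I'}\overline{A_l}$ cover the connected set $W\setminus T$, which contains $x$ and $y$. So some $z\in W\setminus T$ lies in $\overline{A_l}\cap\overline{A_{l'}}$ with $l\in\mathcal I$ and $l'\in\mathcal I'$. It lies in no other closure, so a ball $B$ around $z$ is contained in $\overline{A_l}\cup\overline{A_{l'}}$. Then $A_l\cup B\cup A_{l'}$ is a connected dense subset of $\operatorname{int}(\overline{A_l}\cup\overline{A_{l'}})$. Hence $A_l\sim A_{l'}$, a contradiction.

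(ii) Since $f^{[r]}\le\lambda_l$ on $\overline{A_l}$, part (i) gives $m_{f^{[r]}}\le m_f^*$. For the converse, fix a point in each region. For each pair of neighbors $A_i\sim A_j$, join their two points by a path in $\operatorname{int}(\overline{A_i}\cup\overline{A_j})$. When $r$ is small, $f^{[r]}\ge\min(\lambda_i,\lambda_j)$ on this path. Moreover, $f^{[r]}=\lambda_i$ on the connected set $A_i^{[r]}$, which contains the chosen point. Following a chain of neighbors gives $m_{f^{[r]}}\ge m_f^*$ on $\Omega_r\times\Omega_r$. ∎

Thus a ball moving from $x$ to $y$ must at some time overlap the set $\{f\le m_f^*(x,y)\}$. The size of this overlap governs the estimation problem.

**Definition 4.3 (Bottleneck volume).** For $r$ small, let
$$v_f(r)=\inf_{x,y\in\Omega_r}\ \inf_{\Gamma}\ \sup_{z\in\Gamma}\ \big|B(z,r)\cap\{f\le m_f^*(x,y)\}\big|,$$
where $\Gamma$ ranges over the connected sets containing $x$ and $y$.

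In the quasi-analytic case, Proposition 4.2(i) and Lemma 4.1(c) give, for $r\le r_0$,
$$r^N\le v_f(r)\le|B(0,r)|. \tag{4.1}$$

### 4.2 The Estimator

We estimate $f^{[r]}(x)$ by searching $B(x,r)$ for a set with a low sample count. The gap between tangent regions is thin and curved, so we search over sets defined by polynomials. From here on $n\ge2$, $P$ is the sampling distribution and $P_n$ is the empirical distribution.

**Definition 4.4 (Test sets).** Let $\mathcal S_k$ be the collection of nonempty sets
$$w+\{u\in(0,1)^d: p_1(u)>0,\dots,p_k(u)>0\},$$
where $w\in\mathbb Z^d$ and the $p_j$ are polynomials of degree at most $k$ with integer coefficients in $[-n^k,n^k]$.

Each lattice cube $w+(0,1)^d$ contains at most $L_k=(2n^k+1)^{k(k+1)^d}$ of these sets. Put $\tau_k=\sqrt{\log(2^kn^3L_k)/n}$. For fixed $k$, we have $\tau_k^2=O(\log n/n)$.

**Definition 4.5 (Erosion estimator).** For $r>0$, let
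$$\hat f_{n,r}(x)=\inf_{k\ge1}\ \inf_{S\in\mathcal S_k,\ S\subseteq B(x,r)}\ \frac{\big(\sqrt{P_n(S)}+\tau_k\big)^2}{|S|},$$
and let $\hat m_{n,r}$ be the merge height of the Hartigan tree of $\hat f_{n,r}$.

The radius $r$ is the only tuning parameter. Since $|S|\le1$ and $\tau_k\to\infty$ as $k\to\infty$, only finitely many $k$ matter for given $n$ and $r$. The estimator is thus a function of finitely many nonzero counts, and is measurable.

**Lemma 4.6.** *For a sample from any density $g$, with probability at least $1-n^{-2}$,*
$$\hat f_{n,r}\ge g^{[r]}\quad\text{everywhere, and hence}\quad \hat m_{n,r}\ge m_{g^{[r]}}. \tag{4.2}$$
*If $g$ has bounded support, then with probability $1-O(n^{-3})$,*
$$\sqrt{P_n(S)}\le\sqrt{P(S)}+\tau_k\quad\text{for all $k$ and all $S\in\mathcal S_k$}. \tag{4.3}$$

*Proof.* The Kullback–Leibler divergence between Bernoulli laws with parameters $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. By Chernoff's bound, each of the two events $\pm\big(\sqrt{P_n(S)}-\sqrt{P(S)}\big)>\tau_k$ has probability at most $e^{-n\tau_k^2}$. Summing over $k$ and over the test sets in one lattice cube gives at most $n^{-3}$.

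At most $n$ cubes have probability $1/n$ or more, and in the others $\sqrt{P(S)}\le\tau_k$. So with probability at least $1-n^{-2}$, we have $\sqrt{P(S)}\le\sqrt{P_n(S)}+\tau_k$ for all $k$ and all $S\in\mathcal S_k$. This implies (4.2), because $P(S)/|S|\ge g^{[r]}(x)$ when $S\subseteq B(x,r)$. For (4.3), only the finitely many cubes that meet the support need to be considered. ∎

The next lemma is proved in Appendix B.

**Lemma 4.7.** *Let $M$ be quasi-analytic, $f\in\mathcal F_M$ and $N>0$. There are $k\ge1$ and $c,r_0>0$, not depending on $n$, with the following property. If $1/n\le r\le r_0$, every set $E=B(z,r)\cap\{f\le\mu\}$ with $|E|\ge r^N$ contains some $S\in\mathcal S_k$ with $|S|\ge c|E|$.*

**Theorem 4.8.** *Let $M$ be quasi-analytic and $f\in\mathcal F_M$. There are $C,r_0>0$ such that, if $r\le r_0$ and $nv_f(r)\ge\log n$, then with probability at least $1-Cn^{-2}$,*
$$0\le\hat m_{n,r}(x,y)-m_f^*(x,y)\le C\sqrt{\frac{\log n}{n\,v_f(r)}}\qquad\text{for all }x,y\in\Omega_r .$$

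*Proof.* We work on the event where (4.2) and (4.3) hold. The first inequality follows from Proposition 4.2(ii).

For the second, take $x,y\in\Omega_r$, let $\mu=m_f^*(x,y)$, and let $\Gamma$ be a connected set containing $x$ and $y$. There is $z\in\Gamma$ such that $E=B(z,r)\cap\{f\le\mu\}$ has volume at least $v_f(r)/2$. When $r_0$ is small, (4.1) gives $|E|\ge r^{N+1}$, and together with $nv_f(r)\ge\log n$ it gives $r\ge1/n$.

Lemma 4.7, with exponent $N+1$, provides $S\in\mathcal S_k$ with $S\subseteq E$ and $|S|\ge c\,v_f(r)/2$, where $k$ and $c$ depend only on $f$. Since $P(S)\le\mu|S|$,
$$\sqrt{\hat f_{n,r}(z)}\le\frac{\sqrt{P(S)}+2\tau_k}{\sqrt{|S|}}\le\sqrt\mu+C'\sqrt{\frac{\log n}{n\,v_f(r)}} .$$
We conclude by squaring and taking the supremum over $\Gamma$. ∎

**Theorem 4.9.** *There is an estimator consistent on $\mathcal F_M$ if and only if $M$ is quasi-analytic. Moreover, if*
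$$r_n\to0\quad\text{and}\quad\log(1/r_n)=o(\log n), \tag{4.4}$$
*then $\hat m_{n,r_n}$ is consistent on $\mathcal F_M$ for every quasi-analytic $M$, and the convergence is almost sure.*

*Proof.* Necessity is Theorem 3.1. Under (4.4), the bound (4.1) gives $nv_f(r_n)=n^{1-o(1)}$. Every point of a region belongs to $\Omega_{r_n}$ for large $n$. The result follows from Theorem 4.8 and the Borel–Cantelli lemma. ∎

*Remark 4.10.* Under (4.4), the same estimator is consistent on $\mathcal F_{\rm int}$ with no further regularity. Fix $x,y$ and let $\mu=m_f^*(x,y)$. The paths in the proof of Proposition 4.2(ii), extended to $x$ and $y$ within their regions, give $m_{f^{[r]}}(x,y)\ge\mu$ for small $r$. The lower bound then follows from (4.2).

For the upper bound, distinct components of the graph on $\{l:\lambda_l>\mu\}$ now have disjoint closures. So for large $n$, every connected set through $x$ and $y$ contains a point $z$ with $f\le\mu$ on $B(z,r_n)$. This ball contains a cube of side $1/\lceil2\sqrt d/r_n\rceil$ belonging to $\mathcal S_{2d}$, and (4.3) gives $\hat f_{n,r_n}(z)\le\mu+o(1)$, uniformly in $z$.

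### 4.3 Recovering the Shape of the Tree

Merge heights do not determine a tree up to isomorphism [1, App A], so we treat this question separately. Assume (4.4), choose integers $\ell_n\to\infty$ with $\ell_nr_n\to0$, and let $Z=\{X_1,\dots,X_{\ell_n}\}$. Let $\hat{\mathcal C}_n$ consist of the nonempty sets $Y\subseteq Z$ such that
$$\min_{Y\times Y}\hat m_{n,r_n}>\max_{Y\times(Z\setminus Y)}\hat m_{n,r_n}+\frac1{\log n}, \tag{4.5}$$
where an empty maximum is zero.

**Proposition 4.11.** *Let $M$ be quasi-analytic and $f\in\mathcal F_M$. With probability tending to one, $V\mapsto V\cap Z$ is an order isomorphism from $\mathcal C_f^*$ onto $\hat{\mathcal C}_n$.*

*Proof.* By Lemma 4.1(b), $Z\subseteq\Omega_{r_n}$ with probability $1-O(\ell_nr_n)$. With probability tending to one, $Z$ also meets every region and the bound of Theorem 4.8 holds. That bound is $o(1/\log n)$.

Since $m_f^*$ takes finitely many values, for large $n$ condition (4.5) is then equivalent to
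$$\min_{Y\times Y}m_f^*>\max_{Y\times(Z\setminus Y)}m_f^*.$$
This inequality holds when $Y=V\cap Z$ for a cluster $V$. Conversely, suppose it holds, and let $\lambda$ be its left-hand side. Then $Y$ lies in one cluster $V$ at level $\lambda$, and no other point of $Z$ lies in $V$. So the map is onto $\hat{\mathcal C}_n$. It is an order isomorphism because $Z$ meets every region. ∎

## 5 Optimal Resolution

The quantity $m_{g^{[r]}}(x,y)$ is the level up to which $x$ and $y$ are joined by a tube of radius $r$. By (4.2), the erosion estimator preserves all such bridges, whatever the density. We now ask how small $r$ can be for any estimator with this guarantee.

**Definition 5.1 (Resolution).** Let $r_n\to0$. An estimator has resolution $(r_n)$ if, for all $x,y$ and all $\epsilon>0$,
$$\sup_g\ \mathbb P_g\big(\hat m_n(x,y)<m_{g^{[r_n]}}(x,y)-\epsilon\big)\to0,$$
where the supremum is over all densities.

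### 5.1 A Fixed Density

**Theorem 5.2.** *Let $M$ be quasi-analytic and $f\in\mathcal F_M$. There is $b\ge2$ such that the following hold for every sequence $r_n\to0$.*

*(i) The estimator $\hat m_{n,r_n}$ has resolution $(r_n)$. It is consistent at $f$ if $nv_f(r_n)/\log n\to\infty$.*

*(ii) If some estimator has resolution $(r_n)$ and is consistent at $f$, then $nv_f(br_n)\to\infty$.*

The estimator in (ii) may be designed with knowledge of $f$. The main point of the proof is that a bridge can be built by raising $f$ on a bounded number of balls.

*Proof.* Part (i) follows from Lemma 4.6 and Theorem 4.8. We prove (ii) in three steps.

*Step 1: a bridge must cost more than $O(1/n)$ in mass.* Fix $x,y$ in the regions and $\lambda>\mu:=m_f^*(x,y)$. Suppose that, along a subsequence, there are sets $D_n$ for which $\tilde f_n=\max(f,\lambda\mathbb I_{D_n})$ satisfies
$$m_{\tilde f_n^{[r_n]}}(x,y)\ge\lambda\qquad\text{and}\qquad\delta_n:=\int(\tilde f_n-f)=O(1/n). \tag{5.1}$$
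Let $g_n=\tilde f_n/(1+\delta_n)$ and $E_n=\{\hat m_n(x,y)<(\lambda+\mu)/2\}$. The resolution property gives $\mathbb P_{g_n}(E_n)\to0$. Since $f\le(1+\delta_n)g_n$,
$$\mathbb P_f(E_n)\le(1+\delta_n)^n\,\mathbb P_{g_n}(E_n)\to0 .$$
This contradicts consistency at $f$, so (5.1) is impossible.

*Step 2: $nr_n^d\to\infty$.* Otherwise (5.1) would hold along a subsequence with $x=y\in A_1$, $\lambda=2\lambda_1$ and $D_n=B(x,r_n)$.

*Step 3: building the bridge.* Write $r=r_n$ and $R=br$. By Lemma 4.1(b), we may fix $b\ge2$ so that, for small $r$, the set $\bigcup_{l\ge1}(A_l\setminus A_l^{[r]})$ fills at most half of any ball of radius $R/2$.

Suppose that $nv_f(R)<K$ along a subsequence, for some constant $K$. Along a further subsequence, there are fixed indices $i,j$ and connected sets $\Gamma_n$ meeting $A_i^{[R]}$ and $A_j^{[R]}$ such that
$$|B(z,R)\cap\{f\le\mu\}|\le K/n\quad\text{for all }z\in\Gamma_n, \tag{5.2}$$
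where $\mu$ is the value of $m_f^*$ on $A_i\times A_j$.

By Step 2, $K/n=o(R^d)$. It follows that $\lambda_i,\lambda_j>\mu$. By the choice of $b$, it also follows that for large $n$ the open sets
$$O_l=\{z:B(z,R/2)\cap A_l^{[r]}\ne\emptyset\},\qquad\lambda_l>\mu,$$
cover $\Gamma_n$. Since $\Gamma_n$ is connected and meets $O_i$ and $O_j$, there are distinct indices $i=l_0,\dots,l_s=j$ and points $z_t\in\Gamma_n\cap O_{l_{t-1}}\cap O_{l_t}$ for $1\le t\le s$. In particular, $s<I$.

Let $\lambda=\min\{\lambda_l:\lambda_l>\mu\}$ and $D_n=\bigcup_{t=1}^sB(z_t,R)$. By (5.2), $\delta_n\le\lambda IK/n$. Since $r\le R/2$, we have $\tilde f_n^{[r]}\ge\lambda$ on
$$\bigcup_{t=0}^sA_{l_t}^{[r]}\ \cup\ \bigcup_{t=1}^sB(z_t,R/2).$$
This set is connected by Lemma 4.1(a), and for large $n$ it contains any fixed $x\in A_i$ and $y\in A_j$. So (5.1) holds, a contradiction. ∎

### 5.2 Tangent Regions

**Example 5.3.** Let $\alpha\ge1$ be an integer and $\kappa=d-1+\alpha$. Take
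$$A_1=\{u\in(-1,1)^d:u_2>|u_1|^\alpha\},\qquad A_2=-A_1,\qquad A_3=(-2,2)^d\setminus(\overline{A_1}\cup\overline{A_2}),$$
and let $f=c(2\mathbb I_{A_1}+2\mathbb I_{A_2}+\mathbb I_{A_3})$, with $c$ the normalizing constant. The regions are defined by polynomials, so $f$ belongs to every $\mathcal F_M$. Both $A_1$ and $A_2$ are neighbors of $A_3$, but they are not neighbors of each other. Hence $m_f^*=c$ on $A_1\times A_2$.

Here $v_f(r)\asymp r^\kappa$. For the upper bound, let $\Gamma$ be the segment from $x=e_2/2$ to $y=-e_2/2$. For small $r$, a ball of radius $r$ centered on $\Gamma$ meets $\{f\le c\}$ only where $|u_2|\le r^\alpha$, hence in volume $O(r^\kappa)$.

For the lower bound, a connected set meeting $A_1$ and $A_2$ contains a point $z$ with $z_2=0$. We have $f(z+w)\le c$ whenever $z_1w_1\ge0$ and $|w_2|\le|w_1|^\alpha$, and these $w$ occupy a volume of order $r^\kappa$ in $B(0,r)$. For any other pair in $\Omega_r$, the ball around one of the two points lies entirely in the set where $f$ is at most their merge height.

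**Proposition 5.4.** *Let $d\ge3$ and let $f$ be as in Example 5.3. If an estimator has resolution $(r_n)$ and is consistent at $f$, then $\liminf_n nr_n^\kappa/\log n>0$.*

Together with Theorem 5.2(i), this identifies the critical resolution at $f$ as $(\log n/n)^{1/\kappa}$.

*Proof.* We use the standard second moment method. Suppose $nr^\kappa=o(\log n)$ along a subsequence, where $r=r_n$. Let $x,y,\Gamma$ be as in the example, and let $J=\lfloor1/(8r)\rfloor$. For $1\le j\le J$, let $D_j$ be the open $r$-neighborhood of $\Gamma+2jre_3$. The sets $G_j=D_j\cap A_3$ are disjoint and have a common probability $\delta=O(r^\kappa)$ under $f$.

The density $g_j=\max(f,2c\,\mathbb I_{D_j})/(1+\delta)$ satisfies $m_{g_j^{[r]}}(x,y)\ge2c/(1+\delta)$ for small $r$. So the event $E_n=\{\hat m_n(x,y)>3c/2\}$ satisfies $\min_j\mathbb P_{g_j}(E_n)\to1$ by the resolution property, and $\mathbb P_f(E_n)\to0$ by consistency.

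The likelihood ratio of the sample under $g_j$ with respect to $f$ is $\Lambda_j=2^{nP_n(G_j)}(1+\delta)^{-n}$. For $j\ne j'$,
$$\mathbb E_f\Lambda_j^2=\frac{(1+3\delta)^n}{(1+\delta)^{2n}}\le e^{n\delta},\qquad\mathbb E_f\Lambda_j\Lambda_{j'}=\frac{(1+2\delta)^n}{(1+\delta)^{2n}}\le1 .$$
Now $e^{n\delta}=n^{o(1)}$ and $J\ge n^{1/\kappa-o(1)}$. By the Cauchy–Schwarz inequality,
$$\Big(\frac1J\sum_j\mathbb P_{g_j}(E_n)\Big)^2\le\Big(1+\frac{e^{n\delta}}J\Big)\mathbb P_f(E_n)\to0,$$
a contradiction. ∎

Letting the order of tangency grow shows that condition (4.4) is sharp.

**Theorem 5.5.** *Let $d\ge2$, let $M$ be quasi-analytic, and let $r_n\to0$. There is an estimator with resolution $(r_n)$ that is consistent on $\mathcal F_M$ if and only if $\log(1/r_n)=o(\log n)$.*

*Proof.* Sufficiency follows from Lemma 4.6 and Theorem 4.9. Conversely, Theorem 5.2(ii) applied to Example 5.3 gives $nr_n^{d-1+\alpha}\to\infty$. Hence $\limsup_n\log(1/r_n)/\log n\le1/(d-1+\alpha)$ for every $\alpha$. ∎

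## 6 Discussion

### 6.1 Practical Implications

The usual plug-in method does not estimate the axiom tree. Consider Example 5.3 with $\alpha\ge2$, and the density estimate with the uniform kernel and bandwidth $h$, which underlies DBSCAN [18]. A ball of radius $h$ centered on $\Gamma$ lies in $\{f=2c\}$, except for a fraction $O(h^{\alpha-1})$ of its volume. When $h\to0$ and $nh^d/\log n\to\infty$, the difference between the estimate and its mean tends to zero uniformly [9]. The estimate therefore tends to $2c$ uniformly on $\Gamma$, and its Hartigan tree merges $x$ and $y$ at twice the height prescribed by the axioms.

The first axiom also has a cost that no method avoids. By Theorem 5.5, an estimator that is consistent for all analytic regions cannot guarantee to preserve bridges of radius $n^{-\beta}$, however small $\beta>0$ is.

### 6.2 Extensions

The two conditions in Theorem 5.2 differ by a logarithm and by the constant $b$. Proposition 5.4 shows that the logarithm is needed in an example where a bridge can be placed at many locations. We have not determined for which densities it is needed, in particular when the regions touch at isolated points. We have also made no attempt to compute the estimator efficiently.

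## Appendix A: Definable Sets

Let $M$ be quasi-analytic. We call a set or function *definable* if it is given by a first-order formula involving real constants, $+$, $\times$, $<$, and restrictions of functions in $C^M$ to compact boxes. The regions of any $f\in\mathcal F_M$ are bounded, hence definable.

By [16], this structure is *o-minimal*: every definable subset of $\mathbb R$ is a finite union of points and intervals. It is also *polynomially bounded*: every definable function on $\mathbb R$ is $O(t^N)$ as $t\to+\infty$, for some $N$. We use the following consequences.

* **(O1)** A positive definable function of $r\in(0,r_1)$ exceeds $r^N$ near zero, for some $N$.
* **(O2)** The sets in a definable family of subsets of $\mathbb R$ have a bounded number of components. A definable set with empty interior has volume zero [7, Ch 3].
* **(O3)** If $(E_r)_{r>0}$ is a definable family, then for $r_1$ small enough, $\{(r,u):0<r<r_1,\ u\in E_r\}$ is homeomorphic to a product $(0,r_1)\times F$ by a map preserving the first coordinate [7, Ch 9].
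* **(O4)** Given finitely many definable subsets of a closed box, the box has a finite triangulation in which each of them is a union of open simplices [7, Ch 8].

*Proof of Lemma 4.1.* (a) Apply (O3) to $E_r=A_i^{[r]}$. The total space is nonempty and path connected. Indeed, given two of its points $(r,u)$ and $(r',u')$, a path from $u$ to $u'$ in $A_i$ lies in $A_i^{[s]}$ for some $0<s\le\min(r,r')$. We can lower the first coordinate to $s$, follow that path, and raise the first coordinate again. Hence $F$ is nonempty and connected, and so is each $A_i^{[r]}$ with $r<r_1$.

(b) We prove this for any bounded open definable set $A$. Let $E_0=A$ and
$$E_j=\{u:u+[-r,r]e_j\subseteq E_{j-1}\},\qquad 1\le j\le d,$$
so that $E_d\subseteq A^{[r]}$. By (O2), any line parallel to $e_j$ meets $E_{j-1}$ in at most $N_0$ intervals, where $N_0$ depends neither on the line nor on $r$. The line therefore meets $E_{j-1}\setminus E_j$ in length at most $2N_0r$. By Fubini's theorem,
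$$|(A\setminus A^{[r]})\cap B(z,R)|\le 2dN_0r(2R)^{d-1}.$$

(c) Let $A$ be a nonempty bounded open definable set. Let $\rho(r)$ be the infimum, over $z\in\overline A$, of the radius of the largest ball in $A\cap B(z,r)$. This function is definable. It is positive, because $\overline A$ is covered by finitely many balls of radius $r/2$ centered in $A$. By (O1), it exceeds a power of $r$ near zero, which proves the claim for $i\ge1$.

For $i=0$, apply this to the intersection of $A_0$ with an open ball containing the $1$-neighborhood of the support. For $z$ outside that ball and $r\le1$, we have $B(z,r)\subseteq A_0$.

(d) Apply (O4) to the regions, inside a box containing the support. The box is a manifold with boundary, so the open $d$-simplices are dense and each $(d-1)$-simplex is a face of at most two of them. Since $A_i$ is open, $\overline{A_i}$ is the union of the closures of the open $d$-simplices contained in $A_i$. Hence $T$ lies in the $(d-2)$-skeleton. A set of topological dimension at most $d-2$ does not disconnect a connected open subset of $\mathbb R^d$ [14, Th IV.4 and its corollaries]. ∎

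We also need a bound of Łojasiewicz type.

**Lemma A.1.** *Let $M$ be quasi-analytic, let $\varphi\in C^M(\mathbb R^d)$ be nonzero, and let $D$ be a bounded open box. There are $C>0$ and $\beta\in(0,1]$ such that $|D\cap\{|\varphi|\le t\}|\le Ct^\beta$ for all $t>0$.*

*Proof.* Let $W=D\cap\{\varphi\ne0\}$. By quasi-analyticity and (O2), $|D\setminus W|=0$. For small $s$, the set $W^{[s]}$ is a nonempty compact subset of $W$, and (O1) gives $\min_{W^{[s]}}|\varphi|>s^N$ for some $N\ge1$. By the proof of (b),
$$|D\cap\{|\varphi|\le s^N\}|\le|W\setminus W^{[s]}|\le Cs .$$
Take $\beta=1/N$, and enlarge $C$ to cover all $t$. ∎

## Appendix B: Test Sets

*Proof of Lemma 4.7.* Let $\varphi_1,\dots,\varphi_J$ be the nonzero functions defining the regions, and let $\varphi_0(u)=r^2-\|u-z\|^2$. For each sign vector $\sigma$ with $\sigma_0=1$, the density is constant on $\{\sigma_j\varphi_j>0\text{ for all }0\le j\le J\}$. Each such set is therefore contained in $E$ or disjoint from it.

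Take $r_0\le1/2$, so that $B(z,r)$ meets at most $2^d$ lattice cubes. Suppose first that $B(z,r)$ meets the support, so that it lies in a fixed box. There are $C_1$ and $\beta\in(0,1]$, depending only on $f$, such that
$$|B(z,r)\cap\{|\varphi_j|\le t\}|\le C_1t^\beta\qquad\text{for }0\le j\le J,\ t>0. \tag{B.1}$$
For $j\ge1$ this is Lemma A.1. For $j=0$, the set is a spherical shell or the whole ball, and has volume $O(\min(t,1))$. Fix an integer $q\ge3$ with $\beta q>N$.

Let $Q=w+(0,1)^d$ be a lattice cube meeting $B(z,r)$. Write the Taylor polynomial of $\varphi_j$ at $z$, of degree $q-1$, in powers of $u-w$. Its coefficients are bounded by a constant. Round them to multiples of $n^{-q}$ to obtain a polynomial $\pi_j$. Since $n^{-q}\le r^q$, there is a positive multiple $t$ of $n^{-q}$ with $t\le C_2r^q$ such that
$$|\varphi_j-\pi_j|\le t\quad\text{on }Q\cap B(z,r),\qquad 0\le j\le J.$$
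For $j=0$ this holds on all of $Q$, since $\varphi_0$ equals its Taylor polynomial. Define
$$S_{Q,\sigma}=Q\cap\{n^q(\sigma_j\pi_j-t)>0\text{ for all }0\le j\le J\}.$$
The polynomials here have integer coefficients bounded by $C_3n^q$. After adding copies of the constant polynomial $1$, each nonempty $S_{Q,\sigma}$ thus belongs to $\mathcal S_k$, for any fixed $k\ge\max(J+1,\ q,\ q+\log_2C_3)$.

On $S_{Q,\sigma}$ we have $\varphi_0>0$, so this set lies in $B(z,r)$, and then $\sigma_j\varphi_j>0$ on it for all $j$. Hence each $S_{Q,\sigma}$ is contained in $E$ or disjoint from it.

These sets cover $B(z,r)$, apart from the faces of the cubes and the points where $|\varphi_j|\le2C_2r^q$ for some $j$. By (B.1), the uncovered volume is at most $C_4r^{\beta q}$, which is at most $r^N/2\le|E|/2$ when $r_0$ is small. There are at most $2^{d+J}$ sets $S_{Q,\sigma}$, so one of those contained in $E$ has volume at least $2^{-d-J-1}|E|$.

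If $B(z,r)$ misses the support, then $E=B(z,r)$, and the same argument applies with $\varphi_0$ alone. ∎
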